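\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\calK}{\mathcal K}
\newcommand{\calX}{\mathcal X}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\Dsum}{\overline D}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cc}{\mathrm c}
\newcommand{\RAPDL}{\ensuremath{\mathsf{RAPDL}}}

\title{A Short Proof of Logarithmic Regret for Resource-Adaptive
Primal-Dual Learning in One-Warehouse Multi-Store Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

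\begin{document}
\maketitle

\begin{abstract}
In the one-warehouse multi-store (OWMS) system, one initial stock must serve
several stores for $T$ periods. \citet{lyu2026a} proved that Resource-Adaptive
Primal-Dual Learning, a policy that sees only censored sales, has $O(\log T)$
regret uniformly in the initial stock. The policy tracks a nonsmooth path of
fluid solutions, and the original proof mollifies this path in order to expand
it. We give a short, self-contained proof of the same theorem that uses only
Lipschitz continuity of the path. We compare the policy with the exact fluid
solution at a lagged resource rate, from which recent sales noise has been
removed. A one-sided truncation keeps this comparator inside the policy's
shrinking projection box. The required tuning is given by three inequalities
in a single known constant.
\end{abstract}

\section{Introduction}

The one-warehouse multi-store (OWMS) system models a retailer who receives one
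delivery at a central warehouse and must distribute it among stores over a
selling season \citep{jackson1988}. When the demand laws are unknown and lost
sales are unobserved, the retailer has to learn both a stock level for each
store and the value of a unit kept for later.

\citet{bekci2023} obtained regret of square-root order for this problem.
\citet{lyu2026a} then introduced Resource-Adaptive Primal-Dual Learning
(\RAPDL) and proved an $O(\log T)$ bound. The bound is uniform in the initial
resource rate, so it covers the degenerate rates at which a store becomes
active or the resource constraint stops binding.

Most of that proof concerns one obstacle. \RAPDL\ follows the fluid solution at
the current inventory per remaining period. This rate is noisy, and the fluid
solution is a Lipschitz function of it with corners, so the noise cannot be
canceled by linearizing. \citet{lyu2026a} therefore convolves the solution path
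with a kernel of time-varying width and controls the errors that this creates.
We leave the path as it is and remove the noise from its argument.

\subsection{Contributions}

We prove Theorem~4.1 of \citet{lyu2026a} for the same policy, under the same
assumptions, and with the same uniformity. No result of that paper is assumed.

\begin{enumerate}[leftmargin=2em]
\item \textbf{Tracking without smoothing.}
Our comparator is an exact fluid solution, selected by the scalar recursion
\eqref{eq:lag}. This eliminates the kernel, the derivative and Taylor remainder
of the smoothed path, the motion of the kernel width, the boundary layer where
the constraint becomes slack, and the transfer of the restoring inequality to
an inexact target. The learning analysis, which takes six lemmas in
\citet[Appendix~A]{lyu2026a}, reduces to Lemmas~\ref{lem:lag}
and~\ref{lem:drift}.

\item \textbf{A shorter route from tracking to regret.}
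We work throughout with stock thresholds and one Lagrangian gap. Duality
replaces smoothness of the fluid value function, and a sign argument for the
projection replaces the extension of the potential beyond its domain. The
squared error and the first-order residual need no separate summations.

\item \textbf{Explicit tuning.}
The proof applies to every tuning that satisfies \eqref{eq:tuning}.
\end{enumerate}

\subsection{Related Literature}

\textbf{Resource-adaptive learning.}
The closest work is \citet{lyu2026a}, which contains the only earlier proof
known to us. The policy and the theorem are due to that paper. We also keep its
division of regret into three gaps, its potential function, its calculation for
the anchor term, and its recursion for excess inventory. For online linear
programming, \citet{lyu2026b} analyzes a related method around a fixed price,
using stopping times. That analysis assumes fully observed requests, strict
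complementarity, and resource rates bounded away from zero, and it does not
give the theorem considered here.

\textbf{Noise averaging in stochastic approximation.}
Subtracting an averaged noise sequence from an iterate is a known device.
\citet{bravo2024} use averaged noise for nonexpansive fixed-point iterations.
\citet{chandak2025} uses it to remove a smoothness assumption on the solution
map in two-time-scale stochastic approximation, which is also its role here.
Those theorems do not apply directly: the resource rate has no contracting
drift, and it moves the box onto which \RAPDL\ projects. What we add is the
truncation in \eqref{eq:lag}, together with the proof that it makes the
comparator feasible at negligible cost.

\textbf{Re-solving and inventory carryover.}
Logarithmic loss for re-solving with known demand is established in, for
example, \citet{jasin2014} and \citet{balseiro2024}. Our Step~1 is a version of
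the standard telescoping argument; see \citet{bray2025} for one-period
comparisons through shadow prices. Treating excess inventory as a queue served
by demand, as in our Step~3, goes back to \citet{huh2009} and \citet{shi2016}.
\citet{pineci2026} give a general form.

\textbf{Organization.}
Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the model and the
policy. Section~\ref{sec:main} states the theorem and derives it from four
lemmas, and Section~\ref{sec:conclusion} concludes. The two appendices prove
the lemmas and the fluid lower bound.

\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$, and $x\wedge y=\min\{x,y\}$.
An unmarked norm is Euclidean. The letter $C$ without a subscript stands for
constants that depend only on $N$, the costs, the known support and density
bounds, and the tuning.

\section{Problem Formulation}\label{sec:model}

A warehouse starts with $B_1=\gamma T$ units, where $T\ge2$, and store
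$i\in[N]$ starts with $I_{i,1}=0$. In period $t\in[T]$, the manager picks stock
levels $Y_{i,t}\ge I_{i,t}$ with $\sum_i(Y_{i,t}-I_{i,t})\le B_t$. Demand
$\bm D_t$ then arrives, and
\[
 S_{i,t}=D_{i,t}\wedge Y_{i,t},\qquad
 I_{i,t+1}=Y_{i,t}-S_{i,t},\qquad
 B_{t+1}=B_t-\sum_i(Y_{i,t}-I_{i,t}).
\]
A policy is admissible if it chooses a feasible $\bm Y_t$ from past sales and
independent randomization. Let $\E_t$ denote expectation given this
information, and let $S_t:=\sum_iS_{i,t}$.

\begin{assumption}\label{ass}
The vectors $\bm D_t$ are i.i.d., with arbitrary dependence across stores. The
marginal law $F_i$ has support $[0,\bar d_i]$, on which it has a continuous
density with $0<\kappa_i\le f_i\le K_i$. The numbers $\bar d_i,\kappa_i,K_i$
are known.
\end{assumption}

Put $\bar F_i:=1-F_i$ and $\Dsum:=\sum_i\bar d_i$, and let
$0\le\gamma\le\Dsum$. The cost of a policy $\pi$ is
\[
 J_T^\pi:=\E\Big[\sum_{t,i}\big(k_i(Y_{i,t}-I_{i,t})+h_iI_{i,t+1}
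 +b_i(D_{i,t}-Y_{i,t})^+\big)+wB_{T+1}-\sum_ic_iI_{i,T+1}\Big],
\]
where $c_i=k_i-w\ge0$, $h_i>0$, and $b_i>c_i$. Let $J_T^*$ be its infimum over
admissible policies, which may depend on the demand law. With
$a_i:=h_i+b_i-c_i$, define
\begin{align*}
 m_i(y)&:=\E[D_i\wedge y]=\int_0^y\bar F_i(s)\,\dd s,\\
 \ell_i(y)&:=\E\big[c_i(D_i\wedge y)+h_i(y-D_i)^++b_i(D_i-y)^+\big]
 =h_iy+b_i\E D_i-a_im_i(y).
\end{align*}
Write $m(\bm y):=\sum_im_i(y_i)$ and $\ell(\bm y):=\sum_i\ell_i(y_i)\ge0$. The
fluid value and the regret are
\[
 v(r):=\min\{\ell(\bm y):0\le y_i\le\bar d_i,\ m(\bm y)\le r\},\qquad
 R_T(\pi):=J_T^\pi-w\gamma T-Tv(\gamma).
\]

\begin{proposition}\label{prop:fluid}
Every admissible policy satisfies
$R_T(\pi)=\sum_{t=1}^T\E\,\ell(\bm Y_t)-Tv(\gamma)\ge0$. Consequently,
$0\le J_T^\pi-J_T^*\le R_T(\pi)$.
\end{proposition}

\section{Resource-Adaptive Primal-Dual Learning}\label{sec:algorithm}

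This section recalls the policy of \citet{lyu2026a}. Let
$C_t:=B_t+\sum_iI_{i,t}$, $n_t:=T-t+1$, and $r_t:=C_t/n_t$. Since
$C_{t+1}=C_t-S_t$, the resource rate starts at $r_1=\gamma$ and obeys
\begin{equation}\label{eq:rate}
 r_{t+1}=r_t+\varepsilon_t(r_t-S_t),\qquad
 \varepsilon_t:=\frac1{n_t-1}\qquad(t<T).
\end{equation}
Set $p_i:=h_i/a_i$, $\bar X_i:=\bar d_i-p_i/(2K_i)$, $r^\cc:=r\wedge\Dsum$, and
$\lmax:=\max_i(b_i-c_i)$. The \emph{anchor} $j$ is the first store with
$b_j-c_j=\lmax$. Given tuning parameters $\theta,\chi,\tau_0>0$, the projection
box and the step size are
\[
 \calK(r):=\prod_i\Big[0,\ \bar X_i\wedge\frac{r^\cc}{p_i}\Big]\times[0,\lmax],
 \qquad
 \alpha_t:=\frac{\chi}{\tau_0+\min\{t,n_t\}}.
\]
\RAPDL\ keeps a state $z_t=(\bm X_t,\lambda_t)$ of preferred thresholds and a
price, with $z_1=0$. In period $t$ it does the following.

\begin{enumerate}[leftmargin=2em]
\item \textbf{Inventory decision.}
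Set $Y_{i,t}:=\max\{I_{i,t},X_{i,t}-\nu_t\}$, where $\nu_t\ge0$ is the least
value for which $\sum_iY_{i,t}\le C_t$.

\item \textbf{Gradient estimation.}
From the sales, form
$\widehat G_t=(\widehat G_{1,t},\dots,\widehat G_{N,t},\widehat G_{0,t})$ with
\[
 \widehat G_{i,t}:=h_i-(a_i-\lambda_t)\mathbf 1\{S_{i,t}=Y_{i,t}\},\qquad
 \widehat G_{0,t}:=r_t^\cc-S_t+\theta\widehat G_{j,t}.
\]

\item \textbf{Primal-Dual update.}
If $t<T$, set $z_{t+1}:=\proj_{\calK(r_{t+1})}(z_t-\alpha_t\widehat G_t)$.
\end{enumerate}

The decision rule is feasible and gives $Y_{i,t}\le\max\{I_{i,t},X_{i,t}\}$. By
induction, $\bm X_t$, $\bm I_t$, and $\bm Y_t$ stay in
$\calX:=\prod_i[0,\bar X_i]$. Also $\|\widehat G_t\|\le C$. We write
$\calZ:=\calX\times[0,\lmax]$.

\section{Main Result and Regret Analysis}\label{sec:main}

Let $\beta_i:=\kappa_ip_i/(2K_i)$, and summarize the known data by
\[
 L:=\max_{i\in[N]}\max\Big\{\sum_{k=1}^N\frac1{p_k},\ \frac1{\beta_i},\
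 \frac1{h_i\kappa_i},\ \frac{h_iK_i}{\beta_i^2},\
 \frac{2K_i}{\kappa_i(1-p_i)}\Big\}\ \ge N.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and run \RAPDL\ with any tuning such that
\begin{equation}\label{eq:tuning}
 0<\theta\le\frac1{4L^4},\qquad \chi\ge\frac{12L^5}{\theta},\qquad
 \tau_0\ge\chi.
\end{equation}
Then, for all $T\ge2$ and $0\le\gamma\le\Dsum$,
\[
 0\le J_T^{\RAPDL}-J_T^*\le R_T(\RAPDL)\le C\log T.
\]
The constant $C$ depends only on the known primitives and the tuning. It does
not depend on $T$, on $\gamma$, or on the joint law of demand.
\end{theorem}

\begin{remark}
One valid choice is $\theta=1/(4L^4)$ and $\chi=\tau_0=48L^9$. It uses only
known primitives and is independent of $T$ and $\gamma$. Hence
Theorem~\ref{thm:main} implies Theorem~4.1 of \citet{lyu2026a}, which asserts
that such a tuning exists. We have not optimized the powers of $L$.
\end{remark}

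\subsection{High-Level Idea of the Proof}

Step~1 reduces regret to a learning gap and an implementation gap, which
Steps~2 and~3 bound. The main change is in Step~2.

\emph{The obstacle.}
Let $q_t$ be the comparator, and suppose it were the fluid solution at rate
$r_t$. Late in the horizon, $r_t$ moves by order $\alpha_t$ per period. A
Lipschitz estimate charges order $\alpha_t\|z_t-q_t\|$ for this motion, whereas
the update gains only order $\alpha_t\|z_t-q_t\|^2$.

\emph{The lag.}
The motion of $r_t$ is mostly mean-zero noise. We hold this noise in a backlog
$u_t$ and release a fraction $\alpha_t$ of it to the comparator in each period.
Cancellation keeps the backlog of order $\sqrt{\alpha_t}$. The charge falls to
order $\alpha_t^{3/2}\|z_t-q_t\|$, which the gain absorbs at a cost of
$O(\alpha_t^2)$.

\emph{The truncation.}
A lagging comparator could leave $\calK(r_t)$ when stock is scarce. However,
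the box has room for the fluid solution at a rate as large as $(1+1/L)r_t$, so
we cap the backlog at $r_t/L$. Preferred thresholds are at most a multiple of
$r_t$. As a result, the cap acts only when a store holds excess inventory, and
its effect can be charged to the implementation gap.

\subsection{Analytical Setup in Threshold Space}

\textbf{Fluid solutions.}
For $0\le x<\bar d_i$, define the break-even price
$\psi_i(x):=a_i-h_i/\bar F_i(x)$. It decreases strictly from $b_i-c_i$ to
$-\infty$, and
\begin{equation}\label{eq:derivative}
 \ell_i'(x)+\zeta m_i'(x)=h_i-(a_i-\zeta)\bar F_i(x)
 =\bar F_i(x)\big(\zeta-\psi_i(x)\big).
\end{equation}
Beyond $\bar d_i$ this derivative equals $h_i>0$. Thus, for
$\zeta\in[0,\lmax]$, the function $\ell+\zeta m$ is minimized over
$[0,\infty)^N$ at the point $\bm y(\zeta)$ with coordinates
\[
 y_i(\zeta):=\psi_i^{-1}\big(\zeta\wedge(b_i-c_i)\big).
\]
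Call the minimum $g(\zeta)$, and define the Lagrangian gap
\[
 \Delta(\bm x,\zeta):=\ell(\bm x)+\zeta m(\bm x)-g(\zeta)\ge0.
\]
The anchor satisfies $\psi_j(y_j(\zeta))=\zeta$. For every store,
$\psi_i(y_i(\zeta))\ge0$, which means $\bar F_i(y_i(\zeta))\ge p_i$. The
density bounds give $\beta_i\le\bar F_i(\bar X_i)\le p_i/2$. Hence
$\bm y(\zeta)\in\calX$, and
\begin{equation}\label{eq:slopes}
 \frac1L\le m_i'=\bar F_i\le1,\qquad
 \frac1L\le-\psi_i'=\frac{h_if_i}{\bar F_i^2}\le L
 \qquad\text{on }[0,\bar X_i].
\end{equation}
In particular, each $y_i(\cdot)$ is $L$-Lipschitz, and $\Delta$ is
$C$-Lipschitz on $\calZ$. Finally, let $r_0:=m(\bm y(0))\le\Dsum$, and let $P$
be the projection of $\mathbb R$ onto $[0,r_0]$.

\begin{lemma}\label{lem:geometry}
Let $\bm x\in\calX$, $\zeta,\zeta'\in[0,\lmax]$, and $\bm y=\bm y(\zeta)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\displaystyle\frac{\|\bm x-\bm y\|^2}{2L^2}\le\Delta(\bm x,\zeta)
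\le\sum_i\big(m_i(x_i)-m_i(y_i)\big)\big(\zeta-\psi_i(x_i)\big)$.

\item $\Delta(\bm x,\zeta')\le2\Delta(\bm x,\zeta)+C(\zeta'-\zeta)^2$.

\item For each $r\in\mathbb R$, a unique $\lambda^*(r)\in[0,\lmax]$ solves
$m(\bm y(\lambda^*(r)))=P(r)$. It equals $\lmax$ for $r\le0$ and $0$ for
$r\ge r_0$. The path $q^*(r):=(\bm y(\lambda^*(r)),\lambda^*(r))$ satisfies
\[
 \|q^*(r)-q^*(r')\|\le2L^2|P(r)-P(r')|.
\]

\item For $r\ge0$, we have $v(r)\ge g(\zeta)-\zeta r$, with equality at
$\zeta=\lambda^*(r)$.

\item $m_i(y_i)\ge(1+1/L)\,p_iy_i$ for every $i$.
\end{enumerate}
\end{lemma}

\textbf{Regular periods.}
Call period $t$ \emph{regular} if $n_t\ge\tau_0+2$. The regular periods are
$1,\dots,T_0$, possibly with $T_0=0$, and fewer than $\tau_0+2$ periods follow
them. Condition \eqref{eq:tuning} implies $\tau_0\ge\chi\ge48L^9$. In a regular
period, $\tau_0+n_t\le2(n_t-1)$ and $n_t\ge L$, so
\begin{equation}\label{eq:regular}
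 \varepsilon_t\le\frac{2\alpha_t}{\chi}\le\alpha_t\le1,\qquad
 \sum_iX_{i,t}\le Lr_t\le C_t.
\end{equation}
Moreover,
\begin{equation}\label{eq:moves}
 |r_{t+1}^\cc-r_t^\cc|\le\Dsum\alpha_t,\qquad
 \|z_{t+1}-z_t\|\le C\alpha_t.
\end{equation}
The first bound follows from \eqref{eq:rate} if $r_t\le\Dsum$. Otherwise
$r_{t+1}\ge r_t$, and both capped rates equal $\Dsum$. The second holds because
$z_t\in\calK(r_t)$ and the endpoints of the box move by at most $C\alpha_t$.

We will also use $\sum_t\alpha_t\le C\log T$. The sales noise
$\xi_t:=S_t-m(\bm Y_t)$ satisfies $\E_t\xi_t=0$ and $|\xi_t|\le\Dsum$. The
implementation error is $e_t:=\|\bm Y_t-\bm X_t\|_1\le\Dsum$.

\subsection{Step 1: Bounding the Re-Solving Gap}

Fix a regular $t$, and put $\zeta':=\lambda^*(r_{t+1})$.
Lemma~\ref{lem:geometry}(iv) gives
\[
 n_{t+1}v(r_{t+1})=n_{t+1}g(\zeta')-\zeta'C_{t+1},\qquad
 n_tv(r_t)\ge n_tg(\zeta')-\zeta'C_t.
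\]
Subtracting, and adding $\ell(\bm Y_t)$, we obtain on every sample path
\[
 \ell(\bm Y_t)+n_{t+1}v(r_{t+1})-n_tv(r_t)
 \le\Delta(\bm Y_t,\zeta')+\zeta'\xi_t.
\]
Since $P(r)=P(r^\cc)$, Lemma~\ref{lem:geometry}(iii) and \eqref{eq:moves} give
$|\zeta'-\lambda^*(r_t)|\le C\alpha_t$. The right side is therefore at most
\[
 \Delta(\bm X_t,\lambda^*(r_t))+\lambda^*(r_t)\xi_t+C(\alpha_t+e_t),
\]
and the middle term has mean zero. Sum over the regular periods, use $v\ge0$,
and bound $\ell(\bm Y_t)$ by $C$ in the remaining ones. By
Proposition~\ref{prop:fluid},
\begin{equation}\label{eq:step1}
 R_T(\RAPDL)\le C\log T
 +\sum_{t\le T_0}\E\,\Delta(\bm X_t,\lambda^*(r_t))
 +C\sum_{t\le T_0}\E e_t.
\end{equation}

\subsection{Step 2: Bounding the Learning Gap}

For the analysis only, set $u_1:=0$ and, for regular $t$,
\begin{equation}\label{eq:lag}
 u_{t+1}:=\min\Big\{(1-\alpha_t)u_t+\varepsilon_t\xi_t,\
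 \frac{r_{t+1}}{L}\Big\}.
\end{equation}
The \emph{lagged rate} and the comparator are
\[
 \rho_t:=r_t+u_t,\qquad q_t=(\bm y_t,\zeta_t):=q^*(\rho_t).
\]
Both are determined before the demand of period $t$. The noise
$\varepsilon_t\xi_t$ enters \eqref{eq:rate} and \eqref{eq:lag} with opposite
signs, so it cancels in $\rho_{t+1}$ unless the cap acts.

\begin{lemma}\label{lem:lag}
In every regular period $t$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $q_{t+1}\in\calK(r_{t+1})$;
\item $|u_t|\le\Dsum$ and $\E_tu_{t+1}^2\le(1-\alpha_t)u_t^2+C\alpha_t^2$;
\item $\displaystyle\|q_{t+1}-q_t\|
\le\frac{4L^3}{\chi}\alpha_t\|z_t-q_t\|+C\alpha_t(|u_t|+e_t)$.
\end{enumerate}
\end{lemma}

We measure the distance between $z=(\bm x,\lambda)$ and $q=(\bm y,\zeta)$ in
$\calZ$ by the potential of \citet{lyu2026a}, written in threshold coordinates:
\[
 V(z,q):=\sum_i\int_{y_i}^{x_i}\frac{m_i(s)-m_i(y_i)}{\bar F_i(s)}\,\dd s
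 +\frac12(\lambda-\zeta)^2\ \ge0,\qquad V_t:=V(z_t,q_t).
\]

\begin{lemma}\label{lem:drift}
In every regular period $t$,
\[
 \E_tV_{t+1}\le\Big(1-\frac{\alpha_t}{\chi}\Big)V_t
 -\frac{\alpha_t}2\Delta(\bm X_t,\zeta_t)
 +C\alpha_t\big(\alpha_t+u_t^2+e_t\big).
\]
\end{lemma}

The step sizes satisfy $1/\alpha_1-1/\chi=\tau_0/\chi$ and
$1/\alpha_{t+1}-1/\chi\le1/\alpha_t$. Hence, for any nonnegative sequence
$(A_t)$,
\begin{equation}\label{eq:telescope}
 \sum_{t\le T_0}\frac{(1-\alpha_t/\chi)A_t-A_{t+1}}{\alpha_t}
 \le\frac{\tau_0}{\chi}A_1.
\end{equation}
For $A_t=\E u_t^2$, Lemma~\ref{lem:lag}(ii) bounds the summand below by
$(1-1/\chi)\E u_t^2-C\alpha_t$. Thus $\sum_{t\le T_0}\E u_t^2\le C\log T$. For
$A_t=\E V_t$, Lemma~\ref{lem:drift} and \eqref{eq:telescope} then give
\[
 \sum_{t\le T_0}\E\,\Delta(\bm X_t,\zeta_t)
 \le C\log T+C\sum_{t\le T_0}\E e_t.
\]
By Lemma~\ref{lem:geometry}(ii)--(iii),
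$\Delta(\bm X_t,\lambda^*(r_t))\le2\Delta(\bm X_t,\zeta_t)+Cu_t^2$. Therefore
\begin{equation}\label{eq:step2}
 \sum_{t\le T_0}\E\,\Delta(\bm X_t,\lambda^*(r_t))
 \le C\log T+C\sum_{t\le T_0}\E e_t.
\end{equation}

\subsection{Step 3: Bounding the Implementation Gap}

Excess inventory is created only when a preferred threshold falls, and demand
removes a fixed fraction of it in expectation. This gives the last estimate.

\begin{lemma}\label{lem:implementation}
$\sum_{t\le T_0}\E e_t\le C\log T$.
\end{lemma}

Inserting \eqref{eq:step2} and Lemma~\ref{lem:implementation} into
\eqref{eq:step1} gives $R_T(\RAPDL)\le C\log T$. Proposition~\ref{prop:fluid}
supplies the other two inequalities of Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

The logarithmic guarantee for \RAPDL\ does not require a smooth approximation
of the fluid path. Once recent sales noise is withheld from the comparator, a
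Lipschitz bound controls its motion, and changes of the active set need no
separate treatment. The same device may help with other first-order policies
whose targets depend on a noisy remaining budget.

\appendix

\section{Proofs for the Learning Gap}

\subsection{The Lagged Comparator}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Write $\hat u:=(1-\alpha_t)u_t+\varepsilon_t\xi_t$ for the value before the cap
in \eqref{eq:lag}.

\emph{(i) Feasibility.}
The cap gives $\rho_{t+1}\le(1+1/L)r_{t+1}$, and $P\le\Dsum$. By
Lemma~\ref{lem:geometry}(v),
\[
 (1+1/L)\,p_iy_{i,t+1}\le m(\bm y_{t+1})=P(\rho_{t+1})
 \le(1+1/L)\,r_{t+1}^\cc.
\]
Since also $q_{t+1}\in\calZ$, we have $q_{t+1}\in\calK(r_{t+1})$.

\emph{(ii) Size of the backlog.}
The cap is nonnegative, so $|u_{t+1}|\le|\hat u|$. By \eqref{eq:regular},
$|\hat u|\le(1-\alpha_t)|u_t|+\alpha_t\Dsum$, and the first claim follows by
induction. Since $\E_t\xi_t=0$, we also have
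$\E_t\hat u^2\le(1-\alpha_t)^2u_t^2+\alpha_t^2\Dsum^2$, which gives the second.

\emph{(iii) Motion.}
Let $\delta:=\hat u-u_{t+1}=(\hat u-r_{t+1}/L)^+$ be the amount that the cap
removes. We have $u_t\le r_t/L$, $r_{t+1}\ge r_t-\varepsilon_tS_t$, and
$\xi_t\le S_t\le\sum_iY_{i,t}\le Lr_t+e_t$. Hence
\[
 \hat u-\frac{r_{t+1}}L\le-\frac{\alpha_tr_t}L+2\varepsilon_tS_t
 \le\Big(2L\varepsilon_t-\frac{\alpha_t}L\Big)r_t+2\varepsilon_te_t.
\]
The coefficient of $r_t$ is nonpositive, because
$\varepsilon_t\le2\alpha_t/\chi$ and $\chi\ge4L^2$. Thus
$0\le\delta\le2\varepsilon_te_t$.

Now add $u_{t+1}=\hat u-\delta$ to \eqref{eq:rate}. Using $r_t=\rho_t-u_t$ and
$P(\rho_t)=m(\bm y_t)$, we get
\[
 \rho_{t+1}=\big\{\rho_t+\varepsilon_t(\rho_t-P(\rho_t))\big\}
 +\varepsilon_t\big(m(\bm y_t)-m(\bm Y_t)\big)
 -(\alpha_t+\varepsilon_t)u_t-\delta.
\]
The number in braces has the same projection as $\rho_t$, and $P$ is
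nonexpansive. Also
$|m(\bm y_t)-m(\bm Y_t)|\le\|\bm y_t-\bm X_t\|_1+e_t\le L\|z_t-q_t\|+e_t$.
Therefore
\[
 |P(\rho_{t+1})-P(\rho_t)|
 \le L\varepsilon_t\|z_t-q_t\|+2\alpha_t|u_t|+3\varepsilon_te_t.
\]
Lemma~\ref{lem:geometry}(iii) and $\varepsilon_t\le2\alpha_t/\chi$ finish the
proof.
\end{proof}

\subsection{The One-Step Drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The partial derivatives of $V$ are
\[
 \partial_{x_i}V=\frac{m_i(x_i)-m_i(y_i)}{\bar F_i(x_i)},\qquad
 \partial_{y_i}V=-\bar F_i(y_i)\int_{y_i}^{x_i}\frac{\dd s}{\bar F_i(s)},\qquad
 \partial_\lambda V=-\partial_\zeta V=\lambda-\zeta.
\]
By \eqref{eq:slopes} and $f_i\le K_i$, they are bounded by $C$ and
$C$-Lipschitz on $\calZ\times\calZ$. Each coordinate of $\nabla_zV$ has the
sign of the same coordinate of $z-q$. Furthermore,
\begin{equation}\label{eq:Vbounds}
 V\le L\|z-q\|^2,\qquad \|\nabla_qV\|\le L\|z-q\|.
\end{equation}
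Below, $\nabla V_t$ means $\nabla V(z_t,q_t)$. We abbreviate
$z_t=(\bm x,\lambda)$, $q_t=(\bm y,\zeta)$, and $\sigma:=\|z_t-q_t\|$.

\emph{Substep 1: remove the projection.}
Let $\eta:=z_t-\alpha_t\widehat G_t-z_{t+1}$. If a coordinate of $\eta$ is
positive (negative), that coordinate of $z_{t+1}$ is at the upper (lower) end
of its interval in $\calK(r_{t+1})$. This box contains $q_{t+1}$ by
Lemma~\ref{lem:lag}(i), so the sign property gives
$\langle\nabla_zV_{t+1},\eta\rangle\ge0$. By \eqref{eq:moves} and
Lemma~\ref{lem:lag}(ii)--(iii), the vectors $z_{t+1}-z_t$, $q_{t+1}-q_t$, and
$\eta$ have norm at most $C\alpha_t$. Hence
$\langle\nabla_zV_t,\eta\rangle\ge-C\alpha_t^2$. A first-order expansion of $V$
at $(z_t,q_t)$, with \eqref{eq:Vbounds}, now gives
\begin{equation}\label{eq:expand}
 V_{t+1}\le V_t-\alpha_t\langle\nabla_zV_t,\widehat G_t\rangle
 +L\sigma\|q_{t+1}-q_t\|+C\alpha_t^2.
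\end{equation}

\emph{Substep 2: bound the restoring term.}
Define $G=(G_1,\dots,G_N,G_0)$ by
\[
 G_i:=\bar F_i(x_i)\big(\lambda-\psi_i(x_i)\big),\qquad
 G_0:=r_t^\cc-m(\bm x)+\theta G_j.
\]
By \eqref{eq:derivative}, $\E_t\widehat G_t$ is the same vector with $\bm Y_t$
in place of $\bm x$. Thus $\|\E_t\widehat G_t-G\|\le Ce_t$. Direct substitution
gives
\[
 \langle\nabla_zV_t,G\rangle
 =\sum_i\big(m_i(x_i)-m_i(y_i)\big)\big(\zeta-\psi_i(x_i)\big)
 +(\lambda-\zeta)\big(r_t^\cc-m(\bm y)\big)
 +\theta(\lambda-\zeta)G_j.
\]
We bound the three terms in turn.
\begin{itemize}[leftmargin=1.5em]
\item By Lemma~\ref{lem:geometry}(i) and $\theta\le1/(4L^4)$, the first is at
least $\frac12\Delta(\bm x,\zeta)+\theta L^2\|\bm x-\bm y\|^2$.

\item We have $(\lambda-\zeta)(\rho_t^\cc-P(\rho_t))\ge0$. Indeed, the second
factor is positive only if $\rho_t>r_0$, where $\zeta=0$, and negative only if
$\rho_t<0$, where $\zeta=\lmax$. Since $m(\bm y)=P(\rho_t)$ and
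$|r_t^\cc-\rho_t^\cc|\le|u_t|$, the second term is at least $-\sigma|u_t|$.

\item Since $\psi_j(y_j)=\zeta$, \eqref{eq:slopes} gives
\[
 (\lambda-\zeta)\big(\lambda-\psi_j(x_j)\big)
 \ge(\lambda-\zeta)^2-L|\lambda-\zeta|\,|x_j-y_j|
 \ge\frac12(\lambda-\zeta)^2-\frac{L^2}2\|\bm x-\bm y\|^2.
\]
As $1/L\le\bar F_j(x_j)\le1$, the third term is at least
$\frac{\theta}{2L}(\lambda-\zeta)^2-\frac{\theta L^2}{2}\|\bm x-\bm y\|^2$.
\end{itemize}
Adding these bounds and using $\theta/(2L)\ge6L^4/\chi$, we obtain
\begin{equation}\label{eq:restore}
 \langle\nabla_zV_t,G\rangle
 \ge\frac12\Delta(\bm x,\zeta)+\frac{6L^4}{\chi}\sigma^2-\sigma|u_t|.
\end{equation}

\emph{Substep 3: absorb the motion of the comparator.}
Insert Lemma~\ref{lem:lag}(iii) into \eqref{eq:expand}, apply $\E_t$, and use
\eqref{eq:restore} and $\sigma\le C$. This yields
\[
 \frac{\E_tV_{t+1}-V_t}{\alpha_t}
 \le-\frac12\Delta(\bm x,\zeta)-\frac{6L^4-4L^4}{\chi}\sigma^2
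 +C\sigma|u_t|+C(\alpha_t+e_t).
\]
Young's inequality gives $C\sigma|u_t|\le(L^4/\chi)\sigma^2+Cu_t^2$. The
remaining term $-(L^4/\chi)\sigma^2$ is at most $-V_t/\chi$ by
\eqref{eq:Vbounds}.
\end{proof}

\section{Fluid Geometry and the Implementation Gap}

\subsection{Fluid Geometry and Benchmark}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(i) By \eqref{eq:derivative},
\[
 \Delta(\bm x,\zeta)
 =\sum_i\int_{y_i}^{x_i}\bar F_i(s)\big(\zeta-\psi_i(s)\big)\,\dd s.
\]
The function $\zeta-\psi_i$ has slope at least $1/L$. At $y_i$ it vanishes if
$y_i>0$ and is nonnegative if $y_i=0$. Together with $\bar F_i\ge1/L$, this
gives the lower bound. By monotonicity, replacing $\psi_i(s)$ with
$\psi_i(x_i)$ can only increase each oriented integral. This gives the upper
bound.

(ii) By the definition of $g$,
$g(\zeta)\le g(\zeta')+(\zeta-\zeta')m(\bm y(\zeta'))$. Hence
\[
 \Delta(\bm x,\zeta')-\Delta(\bm x,\zeta)
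 \le(\zeta'-\zeta)\big(m(\bm x)-m(\bm y(\zeta'))\big)
 \le C|\zeta'-\zeta|\big(\|\bm x-\bm y\|+|\zeta'-\zeta|\big).
\]
Apply Young's inequality and the lower bound in (i).

(iii) Each $y_i(\cdot)$ is continuous and nonincreasing, and
$y_j=\psi_j^{-1}$. For $\zeta<\zeta'$, \eqref{eq:slopes} therefore gives
\[
 m(\bm y(\zeta))-m(\bm y(\zeta'))
 \ge\frac1L\|\bm y(\zeta)-\bm y(\zeta')\|_1\ge\frac{\zeta'-\zeta}{L^2}.
\]
So $m(\bm y(\cdot))$ decreases strictly and continuously from $r_0$ at
$\zeta=0$ to $0$ at $\zeta=\lmax$. This defines $\lambda^*$, and the display
gives the Lipschitz constant $L+L^2\le2L^2$.

(iv) If $\bm x'\ge0$ and $m(\bm x')\le r$, then
$\ell(\bm x')\ge g(\zeta)-\zeta r$. For $\zeta=\lambda^*(r)$, the point
$\bm y(\zeta)$ is feasible and attains equality, because
$m(\bm y(\zeta))=P(r)\le r$ and $\zeta\,(r-P(r))=0$.

(v) Put $\omega:=\kappa_i/(2K_i)\le1/2$. Integration by parts and
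$F_i(y_i)\le K_iy_i$ give
\[
 m_i(y_i)=y_i\bar F_i(y_i)+\int_0^{y_i}sf_i(s)\,\dd s
 \ge y_i\bar F_i(y_i)+\frac{\kappa_iy_i^2}{2}
 \ge y_i\big(\bar F_i(y_i)+\omega F_i(y_i)\big).
\]
Since $\bar F_i(y_i)\ge p_i$, the last factor is at least
$p_i+\omega(1-p_i)\ge p_i+1/L\ge(1+1/L)p_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
The total shipment to store $i$ is $Q_i=\sum_tS_{i,t}+I_{i,T+1}$, and
$B_{T+1}=\gamma T-\sum_iQ_i$. The shipment and terminal terms of the cost thus
add up to $w\gamma T+\sum_{t,i}c_iS_{i,t}$. Because $\bm D_t$ is independent of
$\bm Y_t$, it follows that $J_T^\pi=w\gamma T+\sum_t\E\,\ell(\bm Y_t)$.
Likewise, $\sum_t\E\,m(\bm Y_t)=\E\sum_tS_t\le\gamma T$. With
$\zeta=\lambda^*(\gamma)$, Lemma~\ref{lem:geometry}(iv) gives
\[
 \sum_t\E\,\ell(\bm Y_t)\ge Tg(\zeta)-\zeta\sum_t\E\,m(\bm Y_t)
 \ge T\big(g(\zeta)-\zeta\gamma\big)=Tv(\gamma).
\]
Taking the infimum over policies gives $J_T^*\ge w\gamma T+Tv(\gamma)$, and the
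last claim follows.
\end{proof}

\subsection{Implementation Gap}

\begin{proof}[Proof of Lemma~\ref{lem:implementation}]
Let $O_{i,t}:=(I_{i,t}-X_{i,t})^+\le\bar X_i$, so that
$Y_{i,t}\le X_{i,t}+O_{i,t}$. Fix a regular $t$. If $\nu_t=0$, then
$\bm Y_t\ge\bm X_t$. If $\nu_t>0$, then $\sum_iY_{i,t}=C_t$. In both cases
$\sum_iY_{i,t}\ge\sum_iX_{i,t}$, by \eqref{eq:regular}. Hence
\[
 e_t\le2\sum_i(Y_{i,t}-X_{i,t})^+\le2\sum_iO_{i,t}.
\]
Next, $I_{i,t+1}=(Y_{i,t}-D_{i,t})^+\le X_{i,t}+(O_{i,t}-D_{i,t})^+$, so
\eqref{eq:moves} gives $O_{i,t+1}\le(O_{i,t}-D_{i,t})^++C\alpha_t$. By
\eqref{eq:slopes},
\[
 \E_tO_{i,t+1}\le O_{i,t}-m_i(O_{i,t})+C\alpha_t
 \le\Big(1-\frac1L\Big)O_{i,t}+C\alpha_t.
\]
Since $O_{i,1}=0$, summation gives
$\sum_{t\le T_0}\E O_{i,t}\le CL\sum_t\alpha_t\le C\log T$.
\end{proof}

\end{document}
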